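\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Etr}{\mathcal{E}_{\rm tr}}
\newcommand{\Ete}{\mathcal{E}_{\rm te}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Much Faster Are GNNs than MLPs of Any Width?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) outperform multi-layer perceptrons (MLPs) on large communication networks. For permutation invariant power sums on $n$ nodes, Shen, Zhang and Letaief put the advantage at a factor $n\log n$ in convergence and $n$ in generalization, by comparing upper bounds for infinitely wide networks. This paper determines the convergence gap at finite width, for two-layer networks with smooth activations whose two layers are both trained by exact gradient descent. Given $m$ samples of a degree-$p$ power sum of circularly symmetric channels, a GNN reaches any fixed accuracy in $O(1)$ epochs. We prove that an MLP of \emph{any} width in the neural tangent parameterization does no better than the zero predictor for $n^{-\varepsilon}\min(m,n^p)$ epochs, for every $\varepsilon>0$, and that $\min(m,n^p)\log^2n$ epochs suffice for a wide one to fit the data. The ratio of the test errors reaches $n^{p-\varepsilon}$. The lower bound does not assume a kernel regime. In the mean-field parameterization with width $M$ and $m\ge n^p$, it gives $n^{-\varepsilon}\max(n^p/M,n^{p/2})$ epochs.
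\end{abstract}

\begin{IEEEkeywords}
Communication networks, graph neural networks, gradient descent, finite width, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Many design problems in communication networks are unchanged when the users are relabeled. GNNs build in this symmetry, and they remain trainable at network sizes where MLPs fail \cite{shen21}. Shen, Zhang and Letaief \cite{source} studied this difference through the neural tangent kernel (NTK) \cite{jacot}. For two-layer networks and the targets $\sum_{i=1}^n(\beta^Tx_i)^p$, their bounds favor GNNs by a factor $n\log n$ in convergence and $n$ in generalization. A later paper obtains a factor $n^2$ in sample size for learning message passing algorithms \cite{shen22}. These factors are ratios of upper bounds, so they do not show that an MLP is actually slow. They also leave open whether a finite MLP, whose hidden layer can adapt, does better than its kernel limit.

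For a fixed kernel the answer is well understood. An inner-product kernel in dimension $n$ needs samples and time of order $n^p$ to learn a component of degree $p$ \cite{gmmm,ghosh}, and invariance or locality lowers this cost \cite{mmm21,xiao}. Less is known when the hidden layer moves. Li, Zhang and Arora \cite{lza} proved a quadratic sample gap against all rotation equivariant algorithms. Abbe and Boix-Adser\`a \cite{abbe} proved time lower bounds for gradient descent with injected noise. Barzilai and Shamir \cite{barzilai} removed the injected noise for online SGD, provided that the first layer is much narrower than the input or that the loss is the correlation loss, under which neurons do not interact. Waber et al. \cite{waber} proved a sharp gap between tied and untied networks, linear in the number of symmetric copies, for spherical online SGD with the correlation loss.

The difficulty with the squared loss is that all neurons interact through the residual. Comparison with an infinitely wide limit controls this interaction when the width is large relative to the training time \cite{chizat,glasgow}. We need to control it also when the training time far exceeds the width. We do so by comparing the network with copies of itself in which one neuron has been removed. This adapts the leave-one-out analysis of gradient descent \cite{ma}, where a sample is removed. The result is a lower bound on the training time for every width and for any polynomial ratio of the two learning rates (Theorem \ref{thm:mlp}). In the NTK parameterization it is tight. Together with a guarantee for GNNs that does not depend on $n$ (Theorem \ref{thm:gnn}) and the corresponding test errors (Theorem \ref{thm:gen}), it replaces the factors $n\log n$ and $n$ by proved separations of order $n^{p-\varepsilon}$.

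\section{Preliminaries}
\subsection{Permutation Invariant Targets}
The input is $x=(x_1,\dots,x_n)$, where the node features $x_i$ are independent copies of a vector $z\in\R^d$ with $\|z\|=1$ and $\E z=0$. Thus $\bar x=x/\sqrt n$ is a unit vector. For an integer $p\ge1$, a target $y(x)$ has \emph{order $p$} if $\E y^2=1$, $\E y^4=O(1)$, and $y$ is orthogonal to every polynomial in $x$ of degree less than $p$. The order plays the role of the information exponent \cite{benarous}. Our lower bounds hold for all such targets, including those with interactions between nodes. The comparison with GNNs uses
\begin{equation}\label{eq:sum}
y(x)=\frac1{\sqrt n}\sum_{i=1}^nh(x_i),\qquad \E h(z)=0,\quad \E h(z)^2=1 .
\end{equation}
This target has order $p$ whenever $h$ is bounded and orthogonal to the polynomials in $z$ of degree less than $p$.

\begin{example}\label{ex:power} (Power sums of fading channels)
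Identify $\R^d$ with $\mathbb C^{d/2}$, and let the law of $z$ be invariant under multiplication by complex phases, as it is for the direction of a Rayleigh channel. Take $h(z)={\rm Re}\,[(\beta^Tz)^p]$, with $\beta$ scaled so that $\E h^2=1$. Then \eqref{eq:sum} is the normalized real part of the target in \cite{source}. It has order $p$, because $h$ has phase frequencies $\pm p$ and no polynomial of lower degree contains these frequencies.
\end{example}

\subsection{Two-Layer MLPs and GNNs}
Both networks have the form $f(x)=\sum_{k=1}^Mc_k\phi(w_k;x)$, where $M$ is the width and
\[
\phi_{\rm MLP}(w;x)=\sigma(w^T\bar x),\qquad
\phi_{\rm GNN}(w;x)=\frac1{\sqrt n}\sum_{i=1}^n\big(\sigma(w^Tx_i)-\E_z\sigma(w^Tz)\big).
\]
Here $w\in\R^{nd}$ for the MLP and $w\in\R^d$ for the GNN. The centering term vanishes when $\sigma$ is odd and $z$ is symmetric.

The activation $\sigma$ is smooth and nonconstant, $|\sigma|\le1$, and each of its derivatives is bounded. Let $\sigma_j$ be its coefficients in the orthonormal Hermite basis. Infinitely many of them are nonzero. The upper bounds for power sums require $\sigma_p\neq0$, which holds for tanh and the sigmoid when $p$ is odd, and for $\sin(\cdot+\pi/4)$ for all $p$. In that case Gaussian integration by parts gives, for every symmetric $p$-tensor $U$ and unit vector $v$,
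\begin{equation}\label{eq:rep}
\ip{U}{v^{\otimes p}}=\E_w[a^\star(w)\sigma(w^Tv)],\qquad
a^\star(w)=\frac{\ip{U}{{\rm He}_p(w)}}{\sqrt{p!}\,\sigma_p},\qquad
\E\, a^\star(w)^2=\frac{\|U\|_F^2}{\sigma_p^2}.
\end{equation}
Here $w\sim\mathcal N(0,I)$ and ${\rm He}_p$ is the Hermite tensor.

\subsection{Gradient Descent}
Let $x^1,\dots,x^m$ be independent training inputs. Let $\cH$ be the space of functions on the sample, with $\ip g{g'}=\frac1m\sum_ag(x^a)g'(x^a)$. For $g\in\cH$ put $G_g(w)=\ip g{\phi(w)}$. With residual $r=y-f$, one epoch of gradient descent on $\frac12\|r\|^2$ is
\begin{equation}\label{eq:gd}
c_k^+=c_k+\frac\eta MG_r(w_k),\qquad w_k^+=w_k+\eta\gamma\,c_k\nabla G_r(w_k).
\end{equation}
The step size $\eta\in(0,1/2]$ is fixed and is the same for both networks. The choice $\gamma=1$ is the NTK parameterization, that is, plain gradient descent in the variables $(\sqrt Mc_k,w_k)$. The choice $\gamma=M$ is the mean-field parameterization.

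The initial hidden weights $w_k^0$ are independent $\mathcal N(0,I)$ vectors. The initial output weights are i.i.d., centered, independent of everything else, and satisfy
\[
|c_k(0)|\le n^{-\varepsilon}/\sqrt{\gamma M}.
\]
This allows the zero initial output used in \cite{source}. In either parameterization it also allows the usual random signs, scaled down by an arbitrarily small power of $n$.

Throughout, $\varepsilon\in(0,1)$ and $A\ge p$ are arbitrary constants, and
\[
n^\varepsilon\le m\le n^A,\qquad 1\le\gamma\le n^A,\qquad Q=\min(m,n^p).
\]
We also fix $p$, $\sigma$ and the law of $z$, and $C$ denotes constants that depend only on the fixed quantities. ``With high probability'' (w.h.p.) refers to $n\to\infty$, uniformly in $m$, $\gamma$ and $M$. The training and test errors at epoch $t$ are $\Etr(t)=\|y-f_t\|^2$ and $\Ete(t)=\E_x(y-f_t)^2$. For the zero predictor both are $1+o(1)$ w.h.p.

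\section{Main Results}
We first record two tools for the kernel at initialization and then state the main theorem.

\subsection{The Kernel at Initialization}
Let $\rho=\bar x^T\bar x'$ for independent inputs $x,x'$. It is an average of $n$ independent centered variables in $[-1,1]$, so $\E\rho^{2j}\le C_jn^{-j}$. Mehler's formula gives the MLP kernel
\begin{equation}\label{eq:mehler}
\E_w[\sigma(w^T\bar x)\sigma(w^T\bar x')]=\sum_{j\ge0}\sigma_j^2\rho^j .
\end{equation}
Every term of this series is poorly aligned with a target of high order.

\begin{lemma}\label{lem:align} (Alignment)
If $\E y^2\le1$ and $y$ is orthogonal to the polynomials of degree less than $p$, then $\E[y(x)y(x')\rho^j]\le C_pn^{-p}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
For $j\ge2p$, Cauchy--Schwarz gives the bound $(\E\rho^{4p})^{1/2}$. For $j<2p$, the left side is $\|\E[y\,\bar x^{\otimes j}]\|_F^2$. This is the supremum of $(\E[yP])^2$ over $P(x)=\ip U{\bar x^{\otimes j}}$ with $\|U\|_F=1$. Such a $P$ satisfies $\|\nabla^lP\|_F\le Cn^{-l/2}$ on the support of $x$.

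The Efron--Stein inequality and Taylor's formula in each node give ${\rm Var}\,F\le C\sum_{l\ge1}\E\|\nabla^lF\|_F^2$ for every polynomial $F$ of degree less than $2p$. Choose $P_0$ of degree less than $p$ so that all derivatives of $P-P_0$ of orders $0,\dots,p-1$ have mean zero; this is a triangular linear system. Apply the variance inequality to these derivatives, from order $p-1$ down to order $0$. We obtain $\E(P-P_0)^2\le C\sum_{l\ge p}\E\|\nabla^lP\|_F^2\le Cn^{-p}$. Finally, $\E[yP]=\E[y(P-P_0)]$.
\end{proof}

The second tool is the matrix Chernoff bound \cite{tropp}. It says that the average of $j$ i.i.d.\ positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $b$ lies between $I/2$ and $2I$, except with probability $2De^{-j/(8b)}$. For such matrices $X_i$ with a general mean $\bar X$, it follows that with probability at least $1-\nu$,
\begin{equation}\label{eq:chernoff}
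\tfrac12\bar X-\lambda I\preceq\frac1j\sum_{i=1}^jX_i\preceq2\bar X+\lambda I,\qquad \lambda=\frac{16\,b\log(2D/\nu)}j .
\end{equation}
This is trivial if $\lambda\ge b$. Otherwise apply the bound to $(\bar X+\lambda I)^{-1/2}(X_i+\lambda I)(\bar X+\lambda I)^{-1/2}$.

\subsection{Overview of the Results}
\begin{theorem}\label{thm:main} (The gap at every width)
Let $y$ be the power sum of Example \ref{ex:power}, let $\sigma_p\ne0$, and let $Q=\min(m,n^p)$. In parts 1--3 let $\gamma=1$.
\begin{enumerate}
\item A GNN of width $O(1)$ reaches any fixed training and test error, with any fixed confidence, in $O(1)$ epochs.
\item For every width $M\ge1$, w.h.p.\ both errors of the MLP stay above $1-o(1)$ for $n^{-\varepsilon}Q$ epochs. If $M\ge n^\varepsilon Q$, then w.h.p.\ its training error is $o(1)$ after $\lfloor Q\log^2n\rfloor$ epochs.
\item After $\lfloor n^{-\varepsilon}Q\rfloor$ epochs, with probability $0.99-o(1)$, the test error of an MLP of any given width is $\Omega(n^{-\varepsilon}Q)$ times that of a GNN of polynomial width. If $m\le n^{p-\varepsilon}$ and $M\ge n^\varepsilon m$, then w.h.p.\ the test error of the MLP stays above $1-o(1)$ at all epochs.
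\item If $\gamma=M\le n^A$, then w.h.p.\ both errors of the MLP stay above $1-o(1)$ for $n^{-\varepsilon}\max(Q/M,\sqrt Q)$ epochs.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:rep}, the power sum satisfies the hypothesis of Theorem \ref{thm:gnn} with $R=O(1)$. The training errors are given by Theorems \ref{thm:gnn} and \ref{thm:mlp}, and the test errors by Theorem \ref{thm:gen}.
\end{proof}

Thus in the NTK parameterization the GNN is faster than the MLP of the best width by a factor $\min(m,n^p)$, up to $n^{\pm\varepsilon}$. For $p=1$ this agrees with the exponent in \cite{source}. For every $p\ge2$, with enough samples, both gaps are polynomially larger than those in \cite{source}.

\section{Detailed Analysis}
\subsection{Convergence}
We begin with the GNN, for which a standard comparison with frozen features suffices.

\begin{theorem}\label{thm:gnn} (GNNs converge at a rate independent of $n$)
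Let $y$ be as in \eqref{eq:sum}, with $h(z)=\E_w[a^\star(w)\sigma(w^Tz)]$ and $R^2=\E\,a^\star(w)^2<\infty$. Train the GNN with $\gamma=1$ and $c(0)=0$. For each $\nu>0$ there is a constant $C$ such that, if $T\ge1$, $m\ge C$ and $M\ge CT^8$, then $\Etr(T)\le CR^2/T$ with probability at least $1-\nu$.
\end{theorem}
\begin{proof}
Each of the finitely many events below has probability as close to one as we wish, at the cost of enlarging $C$. Note that $R\ge1$, since $|h|\le R$.

Put $a=\sqrt Mc$ and $F_ta=M^{-1/2}\sum_ka_k\phi(w_k(t))$. For fixed $w$, the feature $\phi(w;x)$ is a normalized sum of independent centered bounded variables. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1$. Hence $F_0$ has norm at most $1$ as a map into $L^2$, and Chebyshev's inequality gives $\|F_0\|^2\le{\rm Tr}\,F_0^*F_0\le2$ as a map into $\cH$. Let $a^\star_k=a^\star(w_k^0)/\sqrt M$. Since $y=\E_w[a^\star(w)\phi(w)]$, Markov's inequality gives $\|y\|\le C$ and $\|a^\star\|^2\le CR^2$, and bounds both errors of $F_0a^\star$ by $CR^2/M$.

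Let $\tilde a_t$ be the iterates with the hidden layer frozen. Their training error is nonincreasing, and convexity gives
\[
\eta\big(\|y-F_0\tilde a_{t+1}\|^2-\|y-F_0a^\star\|^2\big)\le\|\tilde a_t-a^\star\|^2-\|\tilde a_{t+1}-a^\star\|^2 .
\]
Summing over $t<T$ yields
\begin{equation}\label{eq:frozen}
\|y-F_0\tilde a_T\|^2\le CR^2/T,\qquad\|\tilde a_T-a^\star\|^2\le CR^2 .
\end{equation}

Let $H_k(x)$ be the supremum of $|\phi(w;x)|+\|\nabla_w\phi(w;x)\|$ over $\|w-w_k^0\|\le1$. Every derivative of $\phi$ in $w$ is again a normalized centered sum, so the Sobolev embedding on the unit ball of $\R^d$ gives $\E H_k^8\le C$. Thus all $H_k$ have empirical and population norms at most $H=CM^{1/8}$.

Suppose that $\|r_s\|\le\|y\|+1$ for $s<t$, where $t\le T$. Then \eqref{eq:gd} gives inductively $|c_k(s)|\le CHT/M$ and $\|w_k(s)-w_k^0\|\le CH^2T^2/M\le1$ for $s\le t$. So $F_s-F_0$ has norm at most $\mu=CH^3T^2/M$ into either space, and $\|a_s\|\le CT$. The identity
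\[
a_{s+1}-\tilde a_{s+1}=(I-\eta F_0^*F_0)(a_s-\tilde a_s)+\eta(F_s-F_0)^*r_s-\eta F_0^*(F_s-F_0)a_s
\]
then gives $\|a_t-\tilde a_t\|\le C\mu T^2$. Therefore, in both the empirical and the population norm,
\begin{equation}\label{eq:couple}
\|f_t-F_0\tilde a_t\|\le CT^4M^{-5/8}\le1/T .
\end{equation}
This closes the induction, and \eqref{eq:frozen} completes the proof.
\end{proof}

\begin{theorem}\label{thm:mlp} (MLPs of every width stay on a plateau)
Let $y$ have order $p$, let $M\ge1$, and put
\[
T_*=\min\Big\{Q,\ \max\Big(\frac Q\gamma,\sqrt{\frac{MQ}\gamma}\Big)\Big\}.
\]
(a) W.h.p., the MLP has $\Etr(t)\ge1-o(1)$ for all $t\le n^{-\varepsilon}T_*$.

\noindent(b) Let $M\ge n^\varepsilon\gamma Q$. Suppose that $m\le n^p$, or that $y$ is a power sum and $\sigma_p\ne0$. Then w.h.p.\ $\Etr(\lfloor Q\log^2n\rfloor)=o(1)$.
\end{theorem}

The proof takes four lemmas. In them $\phi=\phi_{\rm MLP}$ and $n$ is large. By Hoeffding's inequality, w.h.p.
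\begin{equation}\label{eq:orth}
|(\bar x^a)^T\bar x^b|\le n^{-1/3}\qquad\text{for all }a\ne b .
\end{equation}
Define $K_\infty$ by $\ip g{K_\infty g}=\E_wG_g(w)^2$, and define two Euclidean norms on $\cH$ by
\[
N(g)^2=\ip g{K_\infty g}+\frac{\|g\|^2}Q,\qquad
S_w(g)^2=\sum_{l=0}^{3p-1}\|\nabla^lG_g(w)\|_F^2+\frac{\|g\|^2}Q .
\]
The norm $S_w(r)$ bounds the force that a residual $r$ exerts on a neuron near $w$. The next lemma shows that this force is of order $N(r)$ when $w$ is independent of $r$. The split into a hypercontractive part and a high-degree tail is an idea from the study of random features \cite{mmm22}.

\begin{lemma}\label{lem:fresh} (An independent neuron)
Fix a sample satisfying \eqref{eq:orth}, and let $g\in\cH$.

\noindent(a) For all $w$ we have $S_w(g)\le C\|g\|$. If $\|v-w\|\le1$ and $l\le2$, then $\|\nabla^lG_g(v)\|_F\le CS_w(g)$.

\noindent(b) For each fixed even $q$ and $w\sim\mathcal N(0,I)$, we have $\E_wS_w(g)^q\le C_qN(g)^q$.
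\end{lemma}
\begin{proof}
Writing $g_a=g(x^a)$, we have
\[
\nabla^lG_g(v)=\frac1m\sum_ag_a\,\sigma^{(l)}(v^T\bar x^a)\,(\bar x^a)^{\otimes l}.
\]
This gives $S_w(g)\le C\|g\|$. Expanding the square and using \eqref{eq:orth} gives $\|\nabla^{3p}G_g(v)\|_F^2\le C(m^{-1}+n^{-p})\|g\|^2$ for every $v$. Taylor's formula now proves (a).

For (b), fix $l<3p$ and put $D=3pq/2$. Split $\sigma^{(l)}$ into its Hermite components of degree at most $D$ and a remainder $\psi$. The component of degree $j$ contributes to $\nabla^lG_g$ a polynomial in $w$ with mean square norm
\[
\frac{(j+l)!}{j!}\,\sigma_{j+l}^2\Big\|\frac1m\sum_ag_a(\bar x^a)^{\otimes(j+l)}\Big\|_F^2\le C_q\ip g{K_\infty g},
\]
by \eqref{eq:mehler}. A Gaussian polynomial of degree $j$ has $L^q$ norm at most $(q-1)^{j/2}$ times its $L^2$ norm \cite{janson}. By Minkowski's inequality the same holds for tensor-valued polynomials. These components therefore satisfy (b).

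The $q$-th moment of the contribution of $\psi$ is at most
\[
m^{-q}\sum_{a_1,\dots,a_q}|g_{a_1}\cdots g_{a_q}|\;\Big|\E_w\prod_{i=1}^q\psi(w^T\bar x^{a_i})\Big| .
\]
All Gaussian moments of $\psi$ are finite. The tuples in which every index is repeated contribute at most $C_qm^{-q}(\sum_ag_a^2)^{q/2}=C_qm^{-q/2}\|g\|^q$. Suppose instead that an index $a$ occurs exactly once. By \eqref{eq:orth}, the projection of $\bar x^a$ on the span of the other vectors of the tuple has length at most $C_qn^{-1/3}$. Condition on the projection of $w$ on this span. By Mehler's formula, the conditional mean of $\psi(w^T\bar x^a)$ has $L^2$ norm at most $C_qn^{-D/3}$. By Cauchy--Schwarz, these tuples contribute at most $C_qn^{-pq/2}\|g\|^q$ in total.
\end{proof}

We now fix the horizon $T$. For Theorem \ref{thm:mlp}(a) take $T=\lfloor n^{-\varepsilon}T_*\rfloor$, and for (b) take $T=\lfloor Q\log^2n\rfloor$. We may assume $T\ge1$, because $\E f_0(x)^2\le n^{-2\varepsilon}$ settles epoch $0$. Put
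\[
L=n^{\varepsilon/60},\qquad\theta=L^{-11},\qquad\tau=\min(M,T),\qquad\kappa=n^{-\varepsilon}\sqrt{M/\gamma},
\]
so that $|c_k(0)|\le\kappa/M$. Both choices of $T$ satisfy
\begin{equation}\label{eq:adm}
T\le Q\log^2n,\qquad\gamma\tau T\le L^{-30}MQ,\qquad\text{and}\quad T\le n^{-\varepsilon}Q\ \text{ if }M\le T .
\end{equation}
Define $\Phi c=\sum_kc_k\phi(w_k^0)$, $\Gamma=\Phi^*\Phi$, $K=\Phi\Phi^*/M$ and $B=K+I/\tau$. Then $\|K\|\le1$ and $0\prec\eta B\preceq I$. We use the dual norms $\|g\|_\pm=\|B^{\pm1/2}g\|$, which satisfy $\|g\|\le\sqrt\tau\|g\|_+$ and $\|\Phi c\|_-\le\sqrt M\|c\|$. We write $S_k$ for $S_{w_k^0}$.

For $J\subseteq[M]=\{1,\dots,M\}$, \emph{run $J$} is the iteration \eqref{eq:gd} with the neurons in $J$ removed. That is, $c_k=0$ and $w_k=w_k^0$ at all epochs for $k\in J$, and nothing else is changed. Run $\emptyset$ is the actual training. A superscript $(j)$ refers to run $\{j\}$.

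\begin{lemma}\label{lem:event} (A good initialization)
W.h.p.\ the following hold.
\begin{enumerate}
\item[(E1)] For all $g\in\cH$, both $N(g)$ and $(\frac1M\sum_kS_k(g)^2)^{1/2}$ are at most $L\|g\|_+$.
\item[(E2)] Both $N(y)$ and $(\frac1M\sum_kS_k(y)^2)^{1/2}$ are at most $LQ^{-1/2}$. Also $\|y\|=1+o(1)$ and $\|f_0\|=o(1)$.
\item[(E3)] If $M\le T$, then $\Gamma\succeq I/C$.
\item[(E4)] If $M\le n^{4A}$, then $S_j(y)\le LN(y)$ and $S_j(r_t^{(j)})\le LN(r_t^{(j)})$ for all $j\in[M]$ and $t\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply \eqref{eq:chernoff} over the neurons to the quadratic forms $G_g(w_k^0)^2$ and $S_k(g)^2$, and use Lemma \ref{lem:fresh}. W.h.p., for all $g$,
\begin{equation}\label{eq:K}
K_\infty\preceq2K+\frac{C\log n}MI,\qquad\frac1M\sum_kS_k(g)^2\le CN(g)^2+\frac{C\log n}M\|g\|^2 .
\end{equation}
Since $1/M\le1/\tau$ and $1/Q\le\log^2n/\tau$, this proves (E1).

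In the double sum defining $\ip y{K_\infty y}$, the diagonal has mean at most $1/m$. The rest has mean at most $Cn^{-p}$, by \eqref{eq:mehler} and Lemma \ref{lem:align}. Thus $\E N(y)^2\le C/Q$. Lemma \ref{lem:fresh}(b) and the inequalities of Markov and Chebyshev give (E2).

Neither $y$ nor $r_t^{(j)}$ depends on $w_j^0$. By Lemma \ref{lem:fresh}(b), each inequality in (E4) fails with conditional probability at most $C_qL^{-q}$. There are polynomially many of them, so a large fixed $q$ proves (E4).

For (E3), note that $M\le n^{-\varepsilon}Q$ by \eqref{eq:adm}. Fix $l>2p$ with $\sigma_l\ne0$. Let $\psi_j$ be the component of $\phi(w_j^0)$ orthogonal, in the population $L^2$ space, to the polynomials of degree less than $l$. The population Gram matrix of the $\phi(w_j^0)$ dominates that of the $\psi_j$. For $k\ne j$ we have $\E_x[\psi_j\psi_k]=\E_x[\psi_j\phi(w_k^0)]$. Its mean square over $w_k^0$ is at most $Cn^{-l}$, by \eqref{eq:mehler} and Lemma \ref{lem:align} with $l$ in place of $p$. As $M^2n^{-l}\to0$, the off-diagonal part has Frobenius norm $o(1)$ w.h.p.

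For the diagonal, write $(w_j^0)^T\bar x=\sum_is_i$, where $s_i$ is the contribution of node $i$. Given $w_j^0$, the $s_i$ are independent and centered. W.h.p., for all $j$, we have $|s_i|\le n^{-1/3}$ and $\sum_i\E_xs_i^2=1+O(n^{-1/3})$. Let $\Pi$ be the $l$-th elementary symmetric polynomial of the $s_i$. Then $\E_x\Pi^2\le C$. Also $\Pi$ is orthogonal to every monomial of degree less than $l$, since such a monomial involves fewer than $l$ nodes. Along any sequence of such weights, $\sum_is_i$ tends in law to a standard normal $N_0$, $\sum_is_i^2\to1$ in probability, and the higher power sums tend to $0$. By Newton's identities, $(\sum_is_i,\Pi)$ tends in law to $(N_0,{\rm He}_l(N_0)/l!)$. Uniform integrability gives
\[
\E_x[\Pi\psi_j]=\E_x[\Pi\,\phi(w_j^0)]\to\sigma_l/\sqrt{l!}\neq0,
\]
uniformly in $j$. Hence $\E_x\psi_j^2\ge1/C$, and the population Gram matrix is at least $I/C$. Now apply \eqref{eq:chernoff} over the samples with $b=M$. The additive error is $CM\log n/m=o(1)$, which proves (E3).
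\end{proof}

The rest of the argument is deterministic on these events. We write $b_k=c_k^+-c_k$ and $v_k=w_k^+-w_k$ for the steps, and $D_k=\phi(w_k^+)-\phi(w_k)$. Then
\begin{equation}\label{eq:step}
f^+-f=\sum_k\big[b_k\phi(w_k^+)+c_kD_k\big].
\end{equation}
Define the envelopes
\[
\delta_t=L^9\Big(\frac1{\sqrt Q}+\frac\kappa{t+1}\Big),\qquad\alpha_t=\frac{\min(t+1,M)}M\,\delta_t .
\]
A run is \emph{regular} at epoch $t$ if $S_k(r_t)\le\delta_t$ and $|c_k(t)|\le\alpha_t$ for all $k\in[M]$. By \eqref{eq:adm} and $\gamma\kappa^2/M=n^{-2\varepsilon}$,
\begin{equation}\label{eq:small}
\gamma\alpha_t\delta_t\le CL^{-12}/(t+1)\qquad(t\le T).
\end{equation}
If a run is regular at all epochs before $t\le T$, then Lemma \ref{lem:fresh}(a) and induction give
\begin{equation}\label{eq:move}
\|v_k(s)\|\le C\gamma\alpha_s\delta_s\le\frac\theta{s+1}\quad(s<t),\qquad\|w_k(s)-w_k^0\|\le\theta\quad(s\le t).
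\end{equation}
The following estimate is the core of the proof. It bounds the effect of removing neurons over the whole horizon, however small $M$ is compared with $T$.

\begin{lemma}\label{lem:stab} (Removing neurons)
Let $J\subseteq J'\subseteq[M]$ with $|J|\le1$, and let $t\le T$. Unprimed quantities refer to run $J$ and primed ones to run $J'$. Suppose that both runs are regular at all epochs $s<t$. Let $X\ge L^{-9}|J'\setminus J|^{1/2}$ satisfy $\sum_{k\in J'\setminus J}S_k(r_s')^2\le X^2\delta_s^2$ for $s<t$. Then for all $s\le t$,
\[
\|c(s)-c'(s)\|\le L^2X\alpha_s,\qquad\|f_s-f_s'\|_+\le L^2X\delta_s/\sqrt M .
\]
\end{lemma}
\begin{proof}
If $J=\{j\}$, delete column $j$ from $\Phi$, keeping the normalization $1/M$. This lowers $B$ by at most $I/M\preceq I/\tau$, so the norms $\|\cdot\|_\pm$ change by a factor of at most $\sqrt2$. It also preserves (E3). We may thus treat $J$ as empty, at the cost of a constant factor in (E1). By (E1) and Cauchy--Schwarz, for $\chi\in\cH$ and $\lambda\in\R^M$,
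\begin{equation}\label{eq:dual}
|\ip\chi g|\le\sum_k\lambda_kS_k(g)\ \text{ for all }g\quad\Longrightarrow\quad\|\chi\|_-\le CL\sqrt M\|\lambda\| .
\end{equation}
If $(i+1)\mu_i$ is nonnegative and nondecreasing, as it is for $\mu=\delta$ and $\mu=\alpha$, then for $s\le T$,
\begin{equation}\label{eq:conv}
\sum_{i<s}\frac{\mu_i}{s-i}\le\mu_s\sum_{i<s}\frac{s+1}{(i+1)(s-i)}\le C\mu_s\log n .
\end{equation}
Let $e=c-c'$, let $u=(w_k-w_k')_k$ with the Euclidean norm, and let $\Delta=f-f'=r'-r$. Put
\[
Z=\max_{s\le t}\Big(\frac{\|e_s\|}{\alpha_s}+\|u_s\|+\frac{L\sqrt M\|\Delta_s\|_+}{\delta_s}\Big),\qquad Y=\theta Z+X .
\]
By (E1), $(\sum_kS_k(\Delta_s)^2)^{1/2}\le C\delta_sZ$. Initially $u_0=0$, and $\|e_0\|\le XL^9\kappa/M\le X(s+1)\delta_s/M$ for every $s$. By \eqref{eq:move}, Lemma \ref{lem:fresh}(a) applies at all the weights below and on the segments between them. We bound the three terms of $Z$ in terms of $Y$.

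\emph{Hidden weights.} At an epoch $s<t$,
\[
v_k-v_k'=\eta\gamma\big[e_k\nabla G_r(w_k)+c_k'(\nabla G_r(w_k)-\nabla G_r(w_k'))-c_k'\nabla G_\Delta(w_k')\big].
\]
So $\|v-v'\|\le C\gamma\alpha_s\delta_sZ$. Using \eqref{eq:small} and summing gives
\begin{equation}\label{eq:u}
\|v(s)-v'(s)\|\le\frac Y{s+1}\quad(s<t),\qquad\|u_s\|\le Y\quad(s\le t).
\end{equation}

\emph{Output weights.} We have $b-b'=\frac\eta M(\zeta-\Phi^*\Delta)$ and $\Delta=\Phi e+\chi$, where
\begin{align*}
\zeta_k&=[G_r(w_k)-G_r(w_k')]-[G_\Delta(w_k')-G_\Delta(w_k^0)]+\mathbf 1_{k\in J'}G_{r'}(w_k^0),\\
\chi&=\sum_k\big[e_k(\phi(w_k)-\phi(w_k^0))+c_k'(\phi(w_k)-\phi(w_k'))\big].
\end{align*}
For $s<t$, the bounds \eqref{eq:move}, \eqref{eq:dual} and \eqref{eq:u} give $\|\zeta_s\|\le C\delta_sY$ and $\|\chi_s\|_-\le CL\sqrt M\alpha_sY$. With $P=I-\eta\Gamma/M$,
\[
e_s=P^se_0+\frac\eta M\sum_{i<s}P^{s-1-i}(\zeta_i-\Phi^*\chi_i).
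\]
For $i\le s\le T$ we have $\|P^i\|\le C\min(s+1,M)/(i+1)$. This is trivial if $s+1\le M$. Otherwise $M\le T$, and (E3) gives $\|P^i\|\le\exp(-i/(CM))$. In particular $\|P^i\|\le C\tau/(i+1)$. Taking the maximum over the eigenvalues $\lambda$ of $\Gamma/M$, we deduce
\[
\|P^i\Phi^*B^{1/2}\|\le\sqrt M\max_\lambda\,(\lambda+1/\tau)(1-\eta\lambda)^i\le\frac{C\sqrt M}{i+1}.
\]
Now \eqref{eq:conv} yields
\begin{equation}\label{eq:e}
\|e_s\|\le CL\alpha_sY\log n\quad(s\le t),\qquad\|\Delta_s\|_-\le CL\sqrt M\alpha_sY\log n\quad(s<t).
\end{equation}

\emph{Outputs.} Subtracting the two instances of \eqref{eq:step} gives $\Delta^+=(I-\eta K)\Delta+\frac\eta M\Phi\zeta+\omega$, where
\[
\omega=\sum_k\big[(b_k-b_k')(\phi(w_k^+)-\phi(w_k^0))+b_k'(\phi(w_k^+)-\phi(w_k'^+))+e_kD_k+c_k'(D_k-D_k')\big].
\]
By Lemma \ref{lem:fresh}(a), $|\ip\omega g|\le C\sum_k\lambda_kS_k(g)$ with
\[
\lambda_k=\theta|b_k-b_k'|+|b_k'|\|u_k^+\|+|e_k|\|v_k\|+|c_k'|\big(\|v_k-v_k'\|+\|v_k'\|(\|u_k\|+\|u_k^+\|)\big).
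\]
At an epoch $s<t$ we have $\|b-b'\|\le C\delta_s(Y+Z)/M$, $|b_k'|\le C\delta_s/M$ and $\alpha_s/(s+1)\le\delta_s/M$. With \eqref{eq:move} and \eqref{eq:u}, these give $\|\lambda\|\le C\delta_sY/M$. Hence $\|\omega_s\|_-\le CL\delta_sY/\sqrt M$ by \eqref{eq:dual}.

The operator $K$ need not damp these errors, since it may have a large null space. We therefore rewrite the recursion as
\[
\Delta^+=(I-\eta B)\Delta+\Big(\frac\eta\tau\Delta+\frac\eta M\Phi\zeta+\omega\Big).
\]
For $s<t$ we have $\alpha_s/\tau\le\delta_s/M$. So by \eqref{eq:e}, the last bracket has $\|\cdot\|_-$ norm at most $CL\delta_sY\log n/\sqrt M$. Moreover $\|(I-\eta B)^ig\|_+\le C\|g\|_-/(i+1)$, and $\|\Delta_0\|_-\le\sqrt M\|e_0\|$. By \eqref{eq:conv},
\begin{equation}\label{eq:Delta}
\|\Delta_s\|_+\le CL\delta_sY\log^2n/\sqrt M\qquad(s\le t).
\end{equation}

Together, \eqref{eq:u}--\eqref{eq:Delta} give $Z\le CL^2Y\log^2n$. Hence $\theta Z\le Y/2$, that is, $Y\le2X$. Substituting this in \eqref{eq:e} and \eqref{eq:Delta} proves the lemma.
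\end{proof}

\begin{lemma}\label{lem:conf} (No neuron escapes)
In the actual training, for all $t\le T$ and $k\in[M]$,
\begin{equation}\label{eq:conf}
\|w_k(t)-w_k^0\|\le\theta,\qquad\gamma Mc_k(t)^2\le\theta .
\end{equation}
If $M\le T$, then also $|c_k(t)|\le\alpha_t$. If $M>T$, then $\sum_{s<T}\|r_s\|_+^2\le C$ and $\|r_T-(I-\eta K)^Ty\|=o(1)$.
\end{lemma}
\begin{proof}
Suppose first that $M\le n^{4A}$. By (E2) and (E4), $N(y)\le L^{-8}\delta_s$ and $S_k(y)\le L^{-7}\delta_s$ for all $s$ and $k$. So run $[M]$, whose output is zero, is always regular. We show by induction on $t\le T$ that run $\emptyset$ and all runs $\{j\}$ are regular at epoch $t$. Assume this for all epochs before $t$; for $t=0$ the assumption is empty.

Apply Lemma \ref{lem:stab} with $J=\{j\}$, $J'=[M]$ and $X=L^{-7}\sqrt M$. It gives $\|f_s^{(j)}\|_+\le L^{-5}\delta_s$ for $s\le t$. By (E1) and (E4),
\[
S_j(r_s^{(j)})\le L\big(N(y)+L\|f_s^{(j)}\|_+\big)\le2L^{-3}\delta_s .
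\]
Apply the lemma again with $J=\emptyset$, $J'=\{j\}$ and $X=2L^{-3}$. Since $\tau\le M$, it gives
\[
\|c(t)-c^{(j)}(t)\|\le2\alpha_t/L,\qquad\|r_t-r_t^{(j)}\|\le2\delta_t/L .
\]
As $c_j^{(j)}=0$ and $S_j(g)\le C\|g\|$, we get $|c_j(t)|\le2\alpha_t/L$ and $S_j(r_t)\le C\delta_t/L$ for every $j$. The last display then gives $|c_k^{(j)}(t)|\le4\alpha_t/L$ and $S_k(r_t^{(j)})\le C\delta_t/L$ for all $j,k$. This completes the induction. Now \eqref{eq:conf} follows from \eqref{eq:small} and \eqref{eq:move}.

Next let $M>T$ be arbitrary, so that $\tau=T$. Suppose that \eqref{eq:conf} holds at epochs $s$ and $s+1$, possibly with $2\theta$ in place of $\theta$. By \eqref{eq:step}, Lemma \ref{lem:fresh}(a) and (E1), we have $r_{s+1}=(I-\eta K)r_s+\xi_s$ with
\[
|\ip{\xi_s}g|\le\frac{C\theta}M\sum_kS_k(r_s)S_k(g)\le L^{-8}\|r_s\|_+\|g\|_+ .
\]
Expanding the square, and using $\|(I-\eta K)r\|^2\le\|r\|^2-\eta\ip r{Kr}$, gives
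\begin{equation}\label{eq:energy}
\|r_{s+1}\|^2\le(1+1/T)\|r_s\|^2-\tfrac\eta2\|r_s\|_+^2 .
\end{equation}

This lets us prove \eqref{eq:conf} when $M>n^{4A}$. It holds at epoch $0$. If it holds up to epoch $t<T$, then $\|r_s\|\le C$ for $s\le t$ by \eqref{eq:energy}. Up to epoch $t+1$, \eqref{eq:gd} then gives $|c_k|\le(\kappa+CT)/M$ and $\|w_k-w_k^0\|\le C\gamma T(\kappa+T)/M$. These imply \eqref{eq:conf}, because $\gamma\kappa^2/M=n^{-2\varepsilon}$ and $\gamma T^2/M\le n^{-1}\log^4n$.

Thus \eqref{eq:energy} holds for all $s<T$ whenever $M>T$, and summing it gives $\sum_{s<T}\|r_s\|_+^2\le C$. By the spectral theorem, $\sum_{s<T}\|(I-\eta K)^sg\|_+^2\le C$ for every unit $g$. By Cauchy--Schwarz,
\[
|\ip{r_T-(I-\eta K)^Tr_0}g|\le L^{-8}\sum_{s<T}\|r_s\|_+\|(I-\eta K)^{T-1-s}g\|_+\le CL^{-8}.
\]
Finally, $\|r_0-y\|=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mlp}]
(a) Since $\Etr(t)\ge\|y\|^2-2\ip y{f_t}$, it suffices to show that $\ip y{f_t}=o(1)$. If $M\le T$, then $M\le n^{-\varepsilon}Q$, and Lemma \ref{lem:conf} gives
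\begin{equation}\label{eq:narrow}
M|c_k(t)|\le L^9(MQ^{-1/2}+\kappa)\le2L^9n^{-\varepsilon}\sqrt Q .
\end{equation}
By (E2), $|\ip y{f_t}|\le C\sum_k|c_k(t)|S_k(y)\le CL^{10}n^{-\varepsilon}=o(1)$. If $M>T$, then \eqref{eq:gd} and \eqref{eq:conf} give, at each epoch $s<T$,
\begin{equation}\label{eq:wide}
|b_k|+|c_k|\|v_k\|\le CS_k(r_s)/M .
\end{equation}
By \eqref{eq:step}, (E1) and (E2), $|\ip y{f_{s+1}-f_s}|\le CL^2Q^{-1/2}\|r_s\|_+$. Summing and using Lemma \ref{lem:conf} gives $|\ip y{f_t}|\le o(1)+CL^2\sqrt{T/Q}=o(1)$.

(b) Here $M>T$, so by Lemma \ref{lem:conf} it suffices to show that $\|(I-\eta K)^Ty\|=o(1)$. Suppose that $m\le n^p$. Fix $l>3A$ with $\sigma_l\neq0$. By \eqref{eq:orth} and diagonal dominance, the $l$-th term of \eqref{eq:mehler} gives $K_\infty\succeq\sigma_l^2I/(2m)$. Since $M\ge n^\varepsilon m$, \eqref{eq:K} yields
\begin{equation}\label{eq:lmin}
K\succeq I/(Cm),
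\end{equation}
and the claim follows from $T=\lfloor m\log^2n\rfloor$.

Suppose that $m>n^p$. A power sum equals $\ip U{\bar x^{\otimes p}}$ for a block diagonal tensor with $\|U\|_F^2=Cn^p$. By \eqref{eq:rep} and \eqref{eq:K}, $|\ip yg|\le Cn^{p/2}\ip g{K_\infty g}^{1/2}\le Cn^{p/2}\|g\|_+$ for all $g$. Since $\|(I-\eta K)^Tg\|_+\le C\|g\|/\sqrt T$, we obtain $\|(I-\eta K)^Ty\|\le C\sqrt{n^p/T}=o(1)$.
\end{proof}

\textbf{The role of width}: For $\gamma=1$ we have $T_*=Q$ for every $M$. One might expect a narrow MLP to escape sooner, since each of its neurons takes larger steps. However, (E3) says that a narrow network cannot have large output weights and a small output at the same time. This keeps the output weights small, and the hidden weights move in proportion to them.

\textbf{The role of the learning rates}: For every $\gamma\le M$ we have $T_*\ge\max(Q/M,\sqrt Q)$. So passing from the NTK to the mean-field parameterization can at best halve the exponent of the training time. It cannot bring the product of width and epochs below $n^{-\varepsilon}Q$.

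\subsection{Generalization}
The same trajectory estimates control the test errors.

\begin{theorem}\label{thm:gen} (The generalization gap)
(a) In the setting of Theorem \ref{thm:gnn}, with probability at least $1-\nu$, the GNN satisfies
\[
\Ete(T)\le CR^2\Big(\frac1T+\frac{\log m\,\log M}m\Big).
\]
(b) Let $y$ have order $p$. For every $M\ge1$, w.h.p.\ the MLP has $\Ete(t)\ge1-o(1)$ for all $t\le n^{-\varepsilon}T_*$.

\noindent(c) If in addition $m\le n^{p-\varepsilon}$ and $M\ge n^\varepsilon\gamma m$, then w.h.p.\ the MLP has $\lim_{t\to\infty}\Etr(t)=0$ and $\inf_{t\ge0}\Ete(t)\ge1-o(1)$.
\end{theorem}
\begin{proof}
(a) Let $\varphi(x)=M^{-1/2}(\phi_{\rm GNN}(w_k^0;x))_k\in\R^M$. By sub-Gaussianity and Jensen's inequality, $\E_x\exp(\|\varphi\|^2/4)\le\sqrt2$. Discarding the inputs with $\|\varphi\|^2>C\log m$ therefore changes $\E_x\varphi\varphi^T$ by at most $1/m$ in norm. Applying \eqref{eq:chernoff} to the truncated features gives, for all $a$,
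\[
\E_x(F_0a)^2\le2\|F_0a\|^2+\frac{C\log m\,\log M}m\|a\|^2 .
\]
Take $a=\tilde a_T-a^\star$. The claim follows from \eqref{eq:frozen}, \eqref{eq:couple} and the error bounds for $F_0a^\star$.

(b) Since $\Ete(t)\ge1-2\E_x[yf_t]$, it suffices to bound the correlation. Let $V(w)=\E_x[y\,\sigma(w^T\bar x)]$, and let $V_k$ be the supremum of $|V|+\|\nabla V\|$ on the unit ball around $w_k^0$. We have
\[
\|\nabla^lV(w)\|_F^2=\E_{x,x'}\big[y(x)y(x')\,\sigma^{(l)}(w^T\bar x)\,\sigma^{(l)}(w^T\bar x')\,\rho^l\big].
\]
For $l<2p$, its mean over $w$ is at most $Cn^{-p}$, by Mehler's formula for $\sigma^{(l)}$ and Lemma \ref{lem:align}. For $l=2p$, it is at most $C(\E\rho^{4p})^{1/2}\le Cn^{-p}$ for every $w$. Taylor's formula gives $\E V_k^2\le Cn^{-p}$. Hence w.h.p.\ $(\frac1M\sum_kV_k^2)^{1/2}\le Ln^{-p/2}$. Also $\E_x[yf_0]=o(1)$ w.h.p.

If $M\le T$, then \eqref{eq:narrow} gives $|\E_x[yf_t]|\le\sum_k|c_k(t)|V_k\le2L^{10}n^{-\varepsilon}$. If $M>T$, then \eqref{eq:step}, \eqref{eq:wide} and (E1) give
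\begin{equation}\label{eq:test}
|\E_x[yf_t]|\le o(1)+CL^2n^{-p/2}\sum_{s<t}\|r_s\|_+ .
\end{equation}
For $t\le T$ the sum is at most $C\sqrt T$, by Lemma \ref{lem:conf}. Since $T\le n^{p-\varepsilon}$, this proves (b).

(c) Here $Q=m$, and we take $T=\lfloor m\log^2n\rfloor$. As long as \eqref{eq:conf} holds with $2\theta$ in place of $\theta$, the bounds \eqref{eq:energy} and \eqref{eq:lmin} give $\|r_s\|\le C\exp(-s/(Cm))$. The sum of this bound over $s\ge T$ is smaller than any power of $1/n$. Since $\gamma\le M$, one epoch changes $\sqrt{\gamma M}c_k$ and $w_k$ by at most $C\|r_s\|$. By induction from epoch $T$, \eqref{eq:conf} holds with $2\theta$ forever. Thus $r_s\to0$, and \eqref{eq:test} holds for all $t$ with the sum bounded by $C\sqrt T$. Finally, $L^2\sqrt{T/n^p}\le L^2n^{-\varepsilon/2}\log n=o(1)$.
\end{proof}

\textbf{Targets with lower-degree components}: Power sums of real features usually have such components. For $M>n^{4A}$, which includes the wide regime of \cite{source}, they do no harm, because Lemma \ref{lem:conf} then uses nothing about the target except $\|r_0\|\le C$. Let $\E y^2=1$ and $\E y^4=O(1)$, and let $y_\perp$ have order $p$. The two correlation bounds derived from \eqref{eq:wide} apply with $y_\perp$ in place of $y$. By Cauchy--Schwarz, both errors stay above $(\E[yy_\perp])^2-o(1)$ for $n^{-\varepsilon}Q$ epochs. At smaller widths our proof needs the target itself to have order $p$.

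\subsection{Does More Data Help the MLP?}
The experiments in \cite{source} show MLPs training more slowly on larger datasets. For power sums and $\gamma=1$, Theorem \ref{thm:mlp} gives the law behind this effect. At the best width, and up to factors $n^{\pm\varepsilon}$, the training time grows linearly in $m$ until $m=n^p$ and then stays at $n^p$. With $m\le n^{p-\varepsilon}$, a wide MLP fits the data but never generalizes. With $m\ge n^{p-\varepsilon}$, no width makes progress within $n^{p-2\varepsilon}$ epochs. The GNN needs neither more data nor more epochs as $n$ grows.

\section{Conclusions}
For degree-$p$ power sums of circularly symmetric channels, a GNN trains faster than a two-layer MLP of any width by a factor $\min(m,n^p)$, up to $n^{\pm\varepsilon}$, in the NTK parameterization. The ratio of test errors reaches $n^{p-\varepsilon}$, and the convergence gap is still at least $n^{p/2-\varepsilon}$ under mean-field training when $m\ge n^p$. The analysis assumes the squared loss, a bounded smooth activation, a common constant step size and a slightly reduced output initialization. We have not proved a matching upper bound in the mean-field parameterization, nor described a narrow MLP after its plateau ends. These two questions, and the extension to ReLU and deeper networks, are left for future work.

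\end{document}
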